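# On the Value of Similar Domains in Domain Generalisation: Convexity and the Exponent 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Domain Generalisation (DG) with $n$ training domains, $m$ examples per domain, and all domains within distance $\sigma$ in an integral probability metric. For this setting, Gouk, Bohdal, Li and Hospedales give an upper bound whose cross-domain term has order $\min\{\sigma,1/\sqrt n\}$, and a lower bound for the zero–one loss of the form $\sigma/\sqrt n$. We determine how far their upper bound can be improved for norm-bounded linear and kernel models. With the ramp loss, no learning algorithm improves it by any fixed power of $\sigma$. With every convex Lipschitz loss, a new regulariser improves it to $\min\{\sigma,\sigma^{2/3}/\sqrt n\}$, and for the hinge loss this is the minimax rate up to universal constants. The improvement cannot be obtained through uniform convergence. Obtaining it for unregularised Empirical Risk Minimisation (ERM) would imply strong lower bounds for a class of locally decodable codes.

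## 1 Introduction

A model is more likely to transfer to an unseen domain when it has been trained on many domains, and also when the domains resemble one another. Practitioners invest in both, by collecting data from more sources and by choosing representations that make the sources look alike. It is therefore useful to know whether the two benefits multiply.

Gouk et al. [12] formalise resemblance by requiring all domains to be within distance $\sigma$ in an Integral Probability Metric (IPM). When Rademacher complexity decays at the usual rate, their Theorem 3 and Corollary 1 bound the excess risk of ERM by a constant times

$$\min\Big\{\sigma,\frac1{\sqrt n}\Big\}+\frac1{\sqrt{mn}}.\tag{1}$$

Here the learner receives only the better of the two benefits. In their minimax lower bound (Theorem 6, for the zero–one loss), the benefits multiply to give $\sigma/\sqrt n$. They compare the bounds for small and for large $n$, and conclude that little can be gained over ERM. At $n=\sigma^{-2}$, however, the two expressions differ by a factor of $\sqrt n$.

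We resolve this gap for norm-bounded linear predictors, the standard class with dimension-free Rademacher complexity. Our contributions are as follows.

- For every convex Lipschitz loss, we give an algorithm with cross-domain term $\min\{\sigma,\sigma^{2/3}/\sqrt n\}$. We prove a matching lower bound for the hinge loss, for all $\sigma$, $m$ and $n$.
- For the ramp loss used in [12], we show that (1) is minimax optimal up to a factor $\sigma^{o(1)}$.
- For the hinge loss, we show that uniform convergence is no faster than (1), up to the same factor. It is thus polynomially slower than learning, although the two have the same worst-case rate for this class on i.i.d. data.

## 2 Related Work

The two-level sampling model is due to Blanchard et al. [3], who analysed kernel methods in it. Distances defined through a hypothesis class come from domain adaptation [2, 15]. Dwork et al. [10] characterise the number of domains needed for a different objective, namely keeping the error below a threshold on most domains. Wang et al. [19] give a uniform convergence bound under curvature assumptions. The closest work is [12], and we know of no earlier improvement to (1) under its assumptions.

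Our upper bound uses algorithmic stability [4] in the manner of Shalev-Shwartz et al. [18]. They showed that general convex problems can be learnable when uniform convergence fails. Feldman [11] and Burla and Livni [8] strengthened this, in part by using error-correcting codes. Those examples require losses more complicated than a function of one linear prediction. The idea that a bounded loss is Lipschitz in the geometry of a barrier comes from Abernethy et al. [1]. Our new ingredient is a dimension-free substitute for a barrier, built by smoothing the loss.

Briët et al. [6, 7] connected locally decodable codes [13] to failures of uniform laws of large numbers and to Banach space geometry. We borrow this connection. We add a way to realise the decoders as risks of linear predictors, at a cost polynomial in the number of queries, and to turn the result into a minimax lower bound.

## 3 Domain Generalisation

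**Models and losses.** Features lie in the unit ball of $\ell_2$ and labels in $\{-1,1\}$. The class $\mathcal F$ consists of the maps $x\mapsto\langle w,x\rangle$ with $w\in W=\{w:\|w\|\le4\}$. The radius is chosen so that predictions can exceed the margin. The loss is $\ell(\hat y,y)=\phi(y\hat y)$, and the risk on a domain $P$ is $L_P(w)=\mathbb E_P\,\phi(\langle w,yx\rangle)$. Our main examples are

$$\phi_{\rm hinge}(z)=\max\{0,1-z\},\qquad\phi_{\rm ramp}(z)=\max\{0,\min\{1,1-z\}\}.$$

Both are bounded on our predictions, so (1) applies to both.

**Environments.** An environment $E$ is a distribution over domains. The learner receives $m$ i.i.d. examples from each of $n$ domains drawn i.i.d. from $E$. The transfer risk is $L_E=\mathbb E_{P\sim E}L_P$, and the pooled empirical risk is $\hat L_{S_{mn}}$.

As in [12], $\mathcal E_{\mathcal G,\sigma}$ contains the environments whose domains share the conditional law of $y$ given $x$ and satisfy

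$$\sup_{g\in\mathcal G}|\mathbb E_Pg-\mathbb E_{P'}g|\le\sigma\qquad\text{for all }P,P'\in\operatorname{supp}E.$$

The upper bounds of [12] assume $\ell\circ\mathcal F\subseteq\mathcal G$. We write $\mathcal E_\sigma$ for the largest such family, given by $\mathcal G=\ell\circ\mathcal F$. The minimax excess risk is

$$M(\mathcal F,\mathcal E,mn)=\inf_A\sup_{E\in\mathcal E}\Big\{\mathbb E\,L_E(A(S_{mn}))-\inf_{w\in W}L_E(w)\Big\}.$$

Again following [12], algorithms return elements of $\mathcal F$. They may be randomised, know $\sigma$, and see which examples share a domain. Throughout, $0<\sigma\le1$, $m,n\ge1$, and $c,C>0$ denote universal constants.

## 4 How Much Does Similarity Between Domains Help?

### 4.1 The Convex Loss Setting

#### 4.1.1 The Excess Risk of a Smoothed Learner

**Theorem 1.** *For every convex, 1-Lipschitz $\phi:\mathbb R\to\mathbb R$,*

$$M(\mathcal F,\mathcal E_\sigma,mn)\le C\Big(\min\Big\{\sigma,\frac{\sigma^{2/3}}{\sqrt n}\Big\}+\frac1{\sqrt{mn}}\Big).$$

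See Appendix A for the proof.

**Discussion.** ERM already attains this bound when $n\le\sigma^{-2/3}$ or $\sigma\le1/\sqrt{mn}$. In the remaining case, rescale $W$ to the unit ball, put $\delta=\sigma^{1/3}$, and define

$$\psi(z)=\int_{-\delta}^{\delta}\frac{\phi(z+t)}{|t|+\sigma}\,dt.$$

Set aside $\lfloor n/2\rfloor$ *reference* domains, and let $\Psi(w)$ be the average of $\psi(\langle w,yx\rangle)$ over their examples. The learner minimises, over $W$, the empirical risk on the other domains plus $\eta R$, where

$$R(w)=\frac{\Psi(w)}\sigma+\frac{\|w\|^2}{\delta^2}-\log(1+\sigma-\|w\|^2),\qquad\eta=\delta^2\sqrt{\frac{\sigma^{4/3}+1/m}{n}}.\tag{2}$$

This is a convex problem. It exploits the fact that two uniformly close convex risks can have very different slopes only near a region of high curvature or near the boundary. The first term of $R$ adds curvature around such regions, and the last adds it at the boundary. The cost is of order $\delta/\sigma+\delta^{-2}$, which is balanced at $\delta=\sigma^{1/3}$. The proof does not use covariate shift.

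#### 4.1.2 A Matching Lower Bound on the Minimax Excess Risk

**Theorem 2.** *For the hinge loss, and every $\mathcal G$ whose members are 4-Lipschitz in $x$,*

$$M(\mathcal F,\mathcal E_{\mathcal G,\sigma},mn)\ge c\Big(\min\Big\{\sigma,\frac{\sigma^{2/3}}{\sqrt n}\Big\}+\frac1{\sqrt{mn}}\Big).$$

See Appendix B for the proof.

**Discussion.** Theorems 1 and 2 determine the rate for every IPM from the one generated by $\ell\circ\mathcal F$ up to a multiple of the Wasserstein distance. Given enough examples per domain, excess risk $\epsilon\le c\sigma$ takes $\Theta(\sigma^{4/3}/\epsilon^2)$ domains, whereas (1) asks for order $1/\epsilon^2$.

The construction confines each of $k$ weights to an interval of length about $k^{-1/2}$, using two examples of mass about $1/k$. Moving mass between these examples changes any model's risk by $O(k^{-3/2})$. A budget of $\sigma$ therefore accommodates $k\approx\sigma^{-2/3}$ independent unknowns.

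### 4.2 The Ramp Loss Setting

**Theorem 3.** *For the ramp loss and every $\epsilon>0$, there is $c_\epsilon>0$ such that*

$$M(\mathcal F,\mathcal E_\sigma,mn)\ge c_\epsilon\,\sigma^{\epsilon}\min\Big\{\sigma,\frac1{\sqrt n}\Big\}+\frac c{\sqrt{mn}}.$$

See Appendix C for the proof.

**Discussion.** No algorithm has a cross-domain term $O(\sigma^\alpha/\sqrt n)$ with $\alpha>0$, so convexity cannot be dropped from Theorem 1. For example, take $\sigma=n^{-1/2}$ and $m\ge n$. The minimax excess risk is then $n^{-1/2-o(1)}$ for the ramp loss and $\Theta(n^{-5/6})$ for the hinge loss, while $\sigma/\sqrt n=n^{-1}$. Each rate is measured in its own loss, so this is not a comparison of classification errors.

### 4.3 Can ERM Attain the Faster Rate?

The analysis of ERM in [12] proceeds through uniform convergence. That route cannot give Theorem 1.

**Theorem 4.** *For the hinge loss and every $\epsilon>0$, there is $c_\epsilon>0$ such that, for all $\sigma$ and $n$, some $E\in\mathcal E_\sigma$ satisfies*

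$$\mathbb E\sup_{w\in W}\big(L_E(w)-\hat L_{S_{mn}}(w)\big)\ge c_\epsilon\,\sigma^\epsilon\min\Big\{\sigma,\frac1{\sqrt n}\Big\}\qquad\text{for every }m.$$

See Appendix D for the proof.

Other analyses of ERM face an obstacle from coding theory. For even $q\ge4$, define a *$(q,k,D)$ parity code* to be a list of partitions $\Pi_1,\dots,\Pi_k$ of $[D]$ into blocks of size $q$, with the following property. Every $\theta\in\{\pm1\}^k$ has an *encoding* $b\in\{\pm1\}^D$ such that

$$\prod_{u\in B}b_u=\theta_j\qquad\text{for all }j\in[k]\text{ and }B\in\Pi_j.$$

**Theorem 5.** *Let $0<\alpha<1$. Suppose that, for the hinge loss, ERM with arbitrary tie-breaking has excess risk $O(\sigma^\alpha/\sqrt n+1/\sqrt{mn})$ on $\mathcal E_\sigma$, uniformly in $\sigma,m,n$. Then, for every fixed $q$, all $(q,k,D)$ parity codes satisfy $D=\Omega(k^{1/(1-\alpha)})$.*

See Appendix E for the proof.

**Discussion.** Parity codes are $q$-query locally decodable codes. The best length bound we know for them is $k^{q/(q-2)}$, up to logarithms [14], and its exponent tends to one as $q$ grows. Any polynomial improvement of (1) for ERM would beat this bound for large $q$. Minimax optimality of ERM would give $D=\Omega(k^3)$ for every $q$.

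## 5 Conclusion

For norm-bounded linear predictors, the bounded IPM guarantee of [12] is essentially optimal under the ramp loss. Under convex losses, its $1/\sqrt n$ term can be multiplied by $\sigma^{2/3}$, and the hinge loss permits no further improvement. We have not determined whether unregularised ERM attains this rate, and Theorem 5 indicates why a positive answer would be difficult.

## References

1. J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.
2. S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.
3. G. Blanchard, G. Lee and C. Scott. Generalizing from several related classification tasks to a new unlabeled sample. *NIPS*, 2011.
4. O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
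5. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
6. J. Briët, Z. Dvir and S. Gopi. Outlaw distributions and locally decodable codes. *ITCS*, 2017.
7. J. Briët, A. Naor and O. Regev. Locally decodable codes and the failure of cotype for projective tensor products. *Electronic Research Announcements in Mathematical Sciences*, 2012.
8. T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.
9. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
10. C. Dwork, L. Hu and H. Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704.
11. V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NIPS*, 2016.
12. H. Gouk, O. Bohdal, D. Li and T. Hospedales. On the limitations of general purpose domain generalisation methods. arXiv:2202.00563.
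13. J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.
14. I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *JCSS*, 2004.
15. Y. Mansour, M. Mohri and A. Rostamizadeh. Domain adaptation: Learning bounds and algorithms. *COLT*, 2009.
16. R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
17. S. Yekhanin. Locally decodable codes. *Foundations and Trends in Theoretical Computer Science*, 2012.
18. S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
19. X. Wang, L. Bai, X. Yang and R. Y. D. Xu. Extending Rademacher complexity-based generalization theory to domain generalization. arXiv:2611.25650.

## A Proof of Theorem 1

Replacing $\phi$ by $(\phi(4\,\cdot)-\phi(0))/4$, we may assume in this appendix that $W$ is the unit ball and $\phi(0)=0$. This divides all differences of risks by four.

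We use the contraction inequality with an offset [16]. For independent uniform signs $\omega_i$, a 1-Lipschitz $\phi$, and real functions $F,z_i$,

$$\mathbb E\sup_w\Big\{F(w)+\sum_i\omega_i\phi(z_i(w))\Big\}\le\mathbb E\sup_w\Big\{F(w)+\sum_i\omega_iz_i(w)\Big\}.\tag{3}$$

Consider $N$ independent examples, not necessarily identically distributed. Let $Z$ be the supremum over $W$ of the absolute difference between their empirical risk and its mean. Symmetrisation and (3) give $\mathbb EZ\le4/\sqrt N$. Changing one example changes $Z$ by at most $2/N$, so the Efron–Stein inequality [5] gives $\operatorname{Var}Z\le1/N$. Hence

$$\mathbb EZ^2\le17/N.\tag{4}$$

Conditioning on the domains shows that ERM has excess risk at most $2\sigma+8/\sqrt{mn}$. This proves the theorem if $n\le\sigma^{-2/3}$ or $\sigma\le1/\sqrt{mn}$. Assume from now on that neither holds, so that $n\ge2$. Put

$$K=\sigma^{-2/3}=\delta^{-2}=\delta/\sigma.$$

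For a convex function $F$, write

$$J_F(u,v)=\tfrac12F(u)+\tfrac12F(v)-F\big(\tfrac{u+v}2\big)\ge0.$$

**Lemma 1.** *If $T\ge1$ and $2T|d|\le\delta$, then*

$$\frac{\phi(z+Td)-\phi(z)}T-\big(\phi(z)-\phi(z-d)\big)\le\frac{2\sigma}T+24\,T\,J_\psi(z-d,z).$$

*Proof.* The distributional second derivative of $\phi$ is a nonnegative measure $\nu$ of mass at most 2. Let $I$ be the closed interval between $z-d$ and $z+Td$. The left side is $d$ times the difference of two average slopes of $\phi$ within $I$, so it is at most $|d|\nu(I)$. If $T|d|<\sigma$, this is at most $2\sigma/T$.

Suppose instead that $T|d|\ge\sigma$. The interval $I$ has length at most $2T|d|\le\delta$. Therefore, for almost every $\zeta\in I$,

$$\psi''(\zeta)=\int\frac{\mathbf 1(|t-\zeta|\le\delta)}{|t-\zeta|+\sigma}\,d\nu(t)\ge\frac{\nu(I)}{3T|d|}.$$

It follows that $J_\psi(z-d,z)\ge\frac{d^2}8\cdot\frac{\nu(I)}{3T|d|}=\frac{|d|\nu(I)}{24T}$. ∎

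Let $L_0$ be the empirical $\phi$-risk of the reference examples. The next lemma converts uniform closeness into Lipschitz continuity in the geometry of $R$.

**Lemma 2.** *Let $f:\ell_2\to\mathbb R$ be convex and 1-Lipschitz. Suppose that $g=f-L_0$ satisfies $|g|\le\tau$ on $W$, where $\tau\ge\sigma$. Then*

$$|g(v)-g(u)|\le30\,\tau\sqrt{J_R(u,v)}\qquad\text{for all }u,v\in W.$$

*Proof.* Let $u\ne v$ and $J=J_R(u,v)>0$. If $J>1/25$, the bound $|g(v)-g(u)|\le2\tau$ suffices. Otherwise, set

$$T=\frac1{5\sqrt J}\ge1,\qquad\Delta=v-u,\qquad p=v+T\Delta.$$

Each of the three terms of $R$ is convex, so each has Jensen gap at most $J$. We use them in turn.

First consider the logarithmic term. The concave quadratic

$$Q(\lambda)=1+\sigma-\big\|\tfrac{u+v}2+\tfrac\lambda2\Delta\big\|^2$$

is positive on $[-1,1]$. It therefore factors as $Q(0)(1-\alpha\lambda)(1+\beta\lambda)$ with $\alpha,\beta\in(0,1)$, and

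$$J\ge-\tfrac12\log\big((1-\alpha^2)(1-\beta^2)\big)\ge\alpha^2/2.$$

Thus $\alpha(1+2T)\le3T\sqrt{2J}<1$. This gives $Q(1+2T)>0$, that is, $\|p\|^2<1+\sigma$. So $p$ is within $\sigma/2$ of $W$. Since $g$ is 2-Lipschitz, $|g(p)|\le\tau+\sigma$.

The quadratic term gives $\|\Delta\|\le2\delta\sqrt J$, so $2T\|\Delta\|\le\delta$. We may thus apply Lemma 1 to each reference example, with $z=\langle v,yx\rangle$ and $d=\langle\Delta,yx\rangle$. Averaging, and using $J_\Psi(u,v)\le\sigma J$, we obtain

$$\frac{L_0(p)-L_0(v)}T-\big(L_0(v)-L_0(u)\big)\le\frac{2\sigma}T+24T\sigma J.$$

Convexity gives $f(v)-f(u)\le(f(p)-f(v))/T$. Consequently,

$$g(v)-g(u)\le\frac{g(p)-g(v)}T+\frac{2\sigma}T+24T\sigma J\le(10\tau+20\sigma)\sqrt J.$$

Exchanging $u$ and $v$ completes the proof. ∎

*Proof of Theorem 1.* Let $Z_0$ be the uniform distance on $W$ between $L_0$ and the average risk of the reference domains. Put $\tau=\sigma+Z_0$. By (4) and $\sigma>1/\sqrt{mn}$, we have $\mathbb E\tau^2\le C\sigma^2$. The function $L_E$, and every $L_P$ with $P\in\operatorname{supp}E$, is within $\tau$ of $L_0$ on $W$.

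Condition on the reference domains and their examples. Index the other domains by $j\le n_1=\lceil n/2\rceil$, with empirical risks $\hat L_j$ and average $\hat L$. Let $\hat w$ be the unique minimiser of $\Phi=\hat L+\eta R$ on $W$.

*Generalisation.* Fix $j$, and let $v$ minimise $\Phi_j=\Phi+(L_E-\hat L_j)/n_1$ on $W$. Then $v$ is independent of domain $j$ and its sample. Put $J=J_R(\hat w,v)$ and $\lambda=\eta n_1$.

Both objectives are a convex function plus $\eta R$. Comparing each minimiser with the midpoint of $\hat w$ and $v$ gives

$$\Phi(v)-\Phi(\hat w)\ge2\eta J,\qquad\Phi_j(\hat w)-\Phi_j(v)\ge2\eta J.$$

Adding these inequalities yields

$$U:=(\hat L_j-L_E)(v)-(\hat L_j-L_E)(\hat w)\ge4\lambda J.$$

By the independence of $v$, we have $\mathbb EU=\mathbb E(L_E-\hat L_j)(\hat w)$. Split $U=U_1+U_2$ according to $\hat L_j-L_E=(L_{P_j}-L_E)+(\hat L_j-L_{P_j})$. Then

$$U\le2U-4\lambda J=2(U_1-\lambda J)+2(U_2-\lambda J).$$

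Applying Lemma 2 to $L_{P_j}$ and to $L_E$ gives

$$U_1-\lambda J\le60\tau\sqrt J-\lambda J\le900\tau^2/\lambda.$$

For $U_2$, note that $\lambda J\ge a\|\hat w-v\|^2$ with $a=\lambda K/4$. Condition on $v$ and $P_j$, replace $\hat w$ by a supremum, symmetrise, and apply (3). With $\zeta=\frac1m\sum_i\omega_iy_ix_i$, summed over the sample of domain $j$, this gives

$$\mathbb E(U_2-\lambda J)\le\mathbb E\sup_w\big\{2\langle\zeta,w-v\rangle-a\|w-v\|^2\big\}\le\frac{\mathbb E\|\zeta\|^2}a\le\frac4{\lambda Km}.$$

Averaging over $j$, we find

$$\mathbb E(L_E-\hat L)(\hat w)\le\frac{1800\tau^2}{\eta n_1}+\frac8{\eta n_1Km}.\tag{5}$$

*Regularisation bias.* Let $w^*$ minimise $L_E$ on $W$. The kernel defining $\psi$ has total mass $\Lambda=2\log(1+K)\le2K$. Its symmetry, together with the convexity and Lipschitz continuity of $\phi$, gives $0\le\psi-\Lambda\phi\le2\delta$. Also, $L_0(w^*)-L_0(\hat w)\le2\tau$, because $w^*$ minimises $L_E$. Therefore

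$$R(w^*)-R(\hat w)\le\frac{2\Lambda\tau+2\delta}\sigma+K+\log(1+1/\sigma)\le\frac{9K\tau}\sigma,$$

where we used $\log(1+K^{3/2})\le3K/2$. Optimality of $\hat w$ now gives $\hat L(\hat w)-\hat L(w^*)\le9\eta K\tau/\sigma$.

Combine this with (5), use $\mathbb E\hat L(w^*)=L_E(w^*)$, and remove the conditioning:

$$\mathbb EL_E(\hat w)-L_E(w^*)\le C\Big(\eta K+\frac{\sigma^{4/3}+1/m}{\eta Kn}\Big).$$

The value of $\eta$ in (2) gives the result. ∎

## B Proof of Theorem 2

Both minimax lower bounds use the following form of Assouad's method [9]. In every construction below the label is always $+1$, so covariate shift holds and we specify only the features.

**Lemma 3.** *Let $k\le n$ and $0<h\le H$. Suppose that domains $P_{j,s}$, for $j\in[k]$ and $s=\pm1$, have risks $L_j+sg_j$, with $|g_j|\le H$ on $W$. Suppose that $\bar L=\frac1k\sum_jL_j$ has minimisers $w_\theta$ over $W$, indexed by $\theta\in\{\pm1\}^k$, such that*

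$$\mathbb E_\theta\,\frac1k\sum_j\theta_jg_j(w_\theta)\le-h$$

*for uniform $\theta$. Then every algorithm has excess risk at least $\frac{h^2}{8H}\sqrt{k/n}$ on some environment supported on these domains.*

*Proof.* Put $\gamma=\frac h{4H}\sqrt{k/n}\le\frac14$. Let $E_\theta$ give $P_{j,s}$ probability $(1+\gamma s\theta_j)/(2k)$, so that

$$L_{E_\theta}=\bar L+\frac\gamma k\sum_j\theta_jg_j.$$

Let $O$ be the sequence of $n$ sampled pairs $(j,s)$. Given $O$, the output $\hat w$ is independent of $\theta$.

If two values of $\theta$ differ in one coordinate, the corresponding laws of $O$ have Kullback–Leibler divergence

$$\frac nk\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2n}k.$$

The quantity $\mathbb E|\mathbb E[\theta_j\mid O]|$ is the total variation distance between the laws of $O$ given $\theta_j=1$ and given $\theta_j=-1$. By convexity and Pinsker's inequality, it is at most $2\gamma\sqrt{n/k}=h/(2H)$.

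Hence $\mathbb EL_{E_\theta}(\hat w)\ge\min_W\bar L-\gamma h/2$, while $\mathbb EL_{E_\theta}(w_\theta)\le\min_W\bar L-\gamma h$. The average excess risk is at least $\gamma h/2$, as claimed. ∎

Let $e_0,e_1,\dots$ be an orthonormal basis. It suffices to prove the two terms of the theorem separately.

*The within-domain term.* Apply Lemma 3 with $k=1$, with $mn$ in place of $n$, and with point masses at $se_0/4$. The hinge risks are $1-sw_0/4$, and the ramp risks are $1-|w_0|/8-sw_0/8$. Taking $w_\theta=4\theta e_0$ gives $h=H=1$ and $h=H=1/2$, respectively.

Observing $mn$ such point masses is the same as observing $mn$ examples from their mixture. An environment consisting of that single mixture lies in every $\mathcal E_{\mathcal G,\sigma}$. Thus, for both losses,

$$M(\mathcal F,\mathcal E_{\mathcal G,\sigma},mn)\ge\frac1{16\sqrt{mn}}.\tag{6}$$

*The cross-domain term.* Set

$$k=\min\{n,\lfloor\sigma^{-2/3}\rfloor\},\qquad t=\frac1{2\sqrt k},\qquad a=\frac{\sigma\sqrt k}{16}\le\frac1{16k}.$$

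Define a distribution $P_0$ as follows, where $j$ ranges over $[k]$.

| Point | Mass of each |
|---|---|
| $e_0/2$ and $-e_0/4$ | $3/8$ |
| $x_j^\pm=((1\pm t)e_0+e_j)/2$ | $1/(16k)$ |
| $-e_j/4$ | $1/(8k)$ |

On $W$, the first row contributes a constant plus $\frac3{32}|w_0-2|$ to the hinge risk. The contribution of the second row is $\frac3{32}$-Lipschitz in $w_0$. At $w_0=2$, writing $z_j=w_j/2$, the last two rows contribute

$$\frac1{16k}\sum_j\big[(t-z_j)_++(-t-z_j)_++2+z_j\big]=\frac1{16k}\sum_j\big[2+\max\{t,|z_j|\}\big].$$

It follows that every $w_\theta=2e_0+2t\sum_j\theta_je_j$ minimises $L_{P_0}$. These vectors have norm $\sqrt5$ and so lie in $W$.

Obtain $P_{j,s}$ from $P_0$ by moving signed mass $sa$ from $x_j^+$ to $x_j^-$. Since $\|x_j^+-x_j^-\|=t$, this changes the mean of a 4-Lipschitz function by at most $4at=\sigma/8$. All environments on these domains therefore belong to $\mathcal E_{\mathcal G,\sigma}$.

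The risks are $L_{P_0}+sg_j$, where

$$g_j(w)=a\big[\phi(\langle w,x_j^-\rangle)-\phi(\langle w,x_j^+\rangle)\big].$$

We have $|g_j|\le4at$ and $g_j(w_\theta)=at(1-\theta_j)$. Lemma 3 applies with $h=at=\sigma/32$ and $H=4h$. It gives

$$M(\mathcal F,\mathcal E_{\mathcal G,\sigma},mn)\ge2^{-10}\sigma\sqrt{k/n}\ge c\min\{\sigma,\sigma^{2/3}/\sqrt n\}.\qquad∎$$

## C Proof of Theorem 3

We start with a version of the classical local decoding of Reed–Muller codes [17].

**Lemma 4.** *If $q\ge4$ is a power of two, $r\ge2$ is an integer and $k\le\lceil q/r\rceil^{r-1}$, then a $(q,k,q^r)$ parity code exists.*

*Proof.* Identify the coordinates with $\mathbb F_q^r$. Choose $A\subseteq\mathbb F_q$ of size $\lceil q/r\rceil$ and distinct directions $d_1,\dots,d_k\in\{1\}\times A^{r-1}$. Let $\Pi_j$ consist of the lines with direction $d_j$. Fix a nontrivial additive character $\chi:\mathbb F_q\to\{\pm1\}$.

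Every function $A^{r-1}\to\mathbb F_q$ is interpolated by a polynomial of total degree at most $(r-1)(|A|-1)\le q-1$. Given $\theta$, we can therefore homogenise an interpolant to obtain a homogeneous polynomial $f$ of degree $q-1$ with $\chi(f(d_j))=\theta_j$ for all $j$.

The coefficient of $\lambda^{q-1}$ in $f(u+\lambda d_j)$ is $f(d_j)$. The sum $\sum_{\lambda\in\mathbb F_q}\lambda^i$ is zero for $0\le i<q-1$ and is one for $i=q-1$. Hence $\sum_\lambda f(u+\lambda d_j)=f(d_j)$, and $b_u=\chi(f(u))$ encodes $\theta$. ∎

Given a parity code, define random unit vectors in $\mathbb R^D=\operatorname{span}(e_1,\dots,e_D)$ by

$$\xi_{j,s}=q^{-1/2}\sum_{u\in B}\omega_ue_u.$$

Here $B$ is uniform on $\Pi_j$, and the signs are uniform subject to $\prod_{u\in B}\omega_u=s$. Since $q$ is even, $\xi_{j,s}$ has the same law as $-\xi_{j,s}$. Define $N_j$ and $\Gamma_j$ by

$$\mathbb E|\langle v,\xi_{j,s}\rangle|=N_j(v)+s\Gamma_j(v),\qquad s=\pm1.$$

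Let $\bar v=D^{-1/2}(1,\dots,1)$, and write $b\odot v$ for the coordinatewise product.

**Lemma 5.**

1. *We have $\mathbb E|\langle v,\xi_{j,s}\rangle|\le\|v\|/\sqrt D$. Both $N_j$ and $\Gamma_j$ are $D^{-1/2}$-Lipschitz.*
2. *For every sign vector $b$, $N_j(b\odot v)=N_j(v)$. If $b$ encodes $\theta$, then $\Gamma_j(b\odot v)=\theta_j\Gamma_j(v)$.*
3. *The values $N_j(\bar v)$ and $\Gamma_j(\bar v)$ do not depend on $j$. If $4$ divides $q$, then $\Gamma_j(\bar v)\le-1/(2q\sqrt D)$.*

*Proof.* As $q\ge4$, the signs are pairwise independent, so $\mathbb E\langle v,\xi_{j,s}\rangle^2=\|v\|^2/D$. The maps $v\mapsto\mathbb E|\langle v,\xi_{j,s}\rangle|$ are seminorms, and part 1 follows.

The constrained signs have density $1+s\prod_u\omega_u$ with respect to independent signs. Taking expectations over $B$ and independent signs, we therefore have

$$N_j(v)=q^{-1/2}\,\mathbb E\Big|\sum_{u\in B}\omega_uv_u\Big|,\qquad\Gamma_j(v)=q^{-1/2}\,\mathbb E\Big[\prod_{u\in B}\omega_u\,\Big|\sum_{u\in B}\omega_uv_u\Big|\Big].$$

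These formulas give part 2 and the first claim of part 3.

For an even integer $S$, we have $\mathbb E[\omega_1\omega_2|S+\omega_1+\omega_2|]=\mathbf 1(S=0)$. Put $i=(q-2)/2$, which is odd when $4$ divides $q$. Averaging over the other $2i$ signs gives

$$\Gamma_j(\bar v)=-(qD)^{-1/2}\binom{2i}i4^{-i}.$$

Finally, $\binom{2i}i4^{-i}\ge1/(2\sqrt i)\ge1/(2\sqrt q)$. ∎

*Proof of Theorem 3.* Fix an integer $r\ge\max\{2,7/\epsilon\}$. Let $q$ be the least power of two that is at least $\max\{4,\sigma^{-2/r}\}$. Use Lemma 4 with $D=q^r$ and $k=\min\{n,\lceil q/r\rceil^{r-1}\}$. Then

$$q\le4\sigma^{-2/r},\qquad\sigma^{-1}\le\sqrt D\le2^r\sigma^{-1},\qquad k\ge\min\{n,D/(qr^r)\}.$$

These inequalities imply

$$q^{-3}\sqrt{\frac k{nD}}\ge2^{-7}(4r)^{-r/2}\,\sigma^{7/r}\min\Big\{\sigma,\frac1{\sqrt n}\Big\}.\tag{7}$$

Put $\beta=1/(16q)$. Under $P_{j,s}$, the feature is $\xi_{j,s}/4$ with probability $\beta$. Otherwise it is uniform on $\{\pm e_u/4:u\in[D]\}$.

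All predictions lie in $[-1,1]$, where the ramp loss is $1-z_+$. Let $v$ be the projection of $w/4$ onto $\mathbb R^D$. Symmetry of the features gives

$$L_{P_{j,s}}(w)=1-\frac12\Big[(1-\beta)\frac{\|v\|_1}D+\beta N_j(v)\Big]-s\,\frac\beta2\,\Gamma_j(v).$$

By Lemma 5, any two of these risks differ by at most $H:=\beta/(2\sqrt D)\le\sigma$. The functions $g_j=-\beta\Gamma_j/2$ are also bounded by $H$.

Minimising $\bar L$ amounts to maximising

$$V(v)=(1-\beta)\frac{\|v\|_1}D+\frac\beta k\sum_jN_j(v)$$

over the unit ball of $\mathbb R^D$. This function is positively homogeneous and invariant under sign changes. It therefore has a nonnegative maximiser $v^\circ$ of norm one, and every $b\odot v^\circ$ is also a maximiser.

Since $\|v^\circ\|_1=\sqrt D\,(1-\|v^\circ-\bar v\|^2/2)$, we have

$$0\le\sqrt D\,\big(V(v^\circ)-V(\bar v)\big)\le-\frac{1-\beta}2\|v^\circ-\bar v\|^2+\beta\|v^\circ-\bar v\|.$$

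Thus $\|v^\circ-\bar v\|\le4\beta=1/(4q)$. By Lemma 5, $\Gamma_j(v^\circ)\le-1/(4q\sqrt D)$ for every $j$.

Let $w_\theta=4\,b\odot v^\circ$, where $b$ encodes $-\theta$. This vector minimises $\bar L$, and

$$\theta_jg_j(w_\theta)=\frac\beta2\,\Gamma_j(v^\circ)\le-\frac H{4q}.$$

Lemma 3 with $h=H/(4q)$ gives the lower bound $2^{-12}q^{-3}\sqrt{k/(nD)}$. Combining (6) and (7) proves the theorem. ∎

## D Proof of Theorem 4

Use the code and parameters from the proof of Theorem 3. Let $P_{j,s}$ have feature $e_0/2+\xi_{j,s}/8$, and let $E$ be uniform on these $2k$ domains. By Lemma 5, each hinge risk is within $1/(2\sqrt D)$ of $\phi(w_0/2)$ on $W$. Hence $E\in\mathcal E_\sigma$.

If $b$ encodes $\theta$, then $w=2e_0+2\,b\odot\bar v$ lies in $W$ and satisfies

$$L_{P_{j,s}}(w)=\tfrac18\big(N_1(\bar v)+s\theta_j\Gamma_1(\bar v)\big).$$

Let $S_j$ be the sum of the signs $s$ over the training domains with index $j$. Choose $\theta_j$ so that $\theta_jS_j=|S_j|$. The resulting $w$ depends on the sampled domains but not on their examples, so

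$$\mathbb E\big(L_E(w)-\hat L_{S_{mn}}(w)\big)=\frac{|\Gamma_1(\bar v)|}{8n}\sum_j\mathbb E|S_j|.$$

With $\lambda=n/k\ge1$, we have $\mathbb ES_j^2=\lambda$ and $\mathbb ES_j^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|S_j|\ge\sqrt\lambda/2$. The expected gap is therefore at least $\frac1{32q}\sqrt{k/(nD)}$, and (7) completes the proof. ∎

## E Proof of Theorem 5

Take a $(q,k,D)$ parity code with $k\ge2$. Put $\sigma=D^{-1/2}$, $n=\lfloor k/2\rfloor$ and $a=1/(4\sqrt{qD})$. Let $E$ be uniform on $P_1,\dots,P_k$, where $P_j$ has feature

$$x=\frac{1+(q-2)a}2\,e_0+\frac18\,\xi_{j,+1}.$$

Since $D\ge q$, we have $\|x\|\le1$. As in Appendix D, Lemma 5 shows that $E\in\mathcal E_\sigma$. The model $2e_0$ has zero risk.

Suppose that $b$ encodes $\theta$, and let $w=2e_0+2\,b\odot\bar v$. Then

$$\langle w,x\rangle=1+a\Big(q-2+\sum_{u\in B}\omega_ub_u\Big).$$

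The hinge loss is $2a$ if $\omega=-b$ on $B$, and is zero otherwise. Under $P_j$, this event has probability $2^{1-q}$ if $\theta_j=1$ and is impossible if $\theta_j=-1$.

Set $\theta_j=-1$ exactly for the sampled domains. Then $w$ has zero empirical risk for every $m$, and transfer risk at least $2^{1-q}a$. Consider the ERM rule that selects, among vectors of this form with zero empirical risk, one with the largest transfer risk. Applying the assumed bound to this rule and letting $m\to\infty$ gives

$$2^{1-q}a=O\big(D^{-\alpha/2}k^{-1/2}\big).$$

For fixed $q$, this rearranges to $k=O(D^{1-\alpha})$. ∎
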